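# Sharp Error Thresholds for Selecting a (min,+) Basis from a Finite Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Lakshminarayanan and Bhatnagar bounded the error of the (min,+) Projected Bellman Equation (MPPBE) by $1/(1-\alpha)$ times the error of projecting the optimal value function, and asked how the basis should be chosen. We study this choice for a finite dictionary, an explicitly given Markov Decision Process (MDP) with $n$ states, and a fixed discount factor $\alpha$.

Suppose that some $k$ dictionary elements give MPPBE error at most $\eta$. Their bound lets one find $(1+\ln n)k$ elements with error at most $\eta/(1-\alpha)$ in polynomial time. For squared-distance features in the plane, $(1+\xi)k$ elements suffice, for any fixed $\xi>0$. We prove that $1/(1-\alpha)$ is an exact computational threshold. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains a smaller constant factor with $2^{\log^{1-\delta}n}k$ elements, for any fixed $\delta\in(0,1)$. This holds even for the planar features and deterministic MDPs with two actions. The corresponding threshold for the loss of the greedy policy is exactly $\alpha\eta/(1-\alpha)^2$.

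For general dictionaries we also classify the factors below the threshold. For a factor strictly between $1/(1-\alpha^t)$ and $1/(1-\alpha^{t-1})$, minimizing the basis size is equivalent to Minimum Monotone Satisfying Assignment at depth $2t$. The equivalence is under randomized polynomial-time reductions that lose at most a factor of two in the approximation ratio.

## 1 Introduction

A discounted reward MDP is solved by finding its optimal value function $J^*$, the fixed point of the Bellman operator $T$. Approximate Dynamic Programming (ADP) replaces $J^*$ by a combination of a few basis functions. Its cost depends on how many of them are used, and its accuracy depends on which ones.

Lakshminarayanan and Bhatnagar [14] proposed combinations of the form $\Phi\otimes r=\min_j(\phi_j+r(j))$. Their approximation $\tilde J$ solves the MPPBE $\tilde J=\Pi T\tilde J$, where $\Pi u$ is the least such combination lying above $u$. They proved

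$$
\|\tilde J-J^*\|_\infty\le\frac{2}{1-\alpha}\min_r\|J^*-\Phi\otimes r\|_\infty=\frac1{1-\alpha}\|\Pi J^*-J^*\|_\infty. \tag{1}
$$

They applied the method to the mountain car problem with squared-distance features in the plane, and left the choice of basis as an open direction.

The bound (1) suggests a rule: choose basis functions that fit $J^*$, and accept the factor $1/(1-\alpha)$. This rule ignores how errors travel through the dynamics. Two bases that fit $J^*$ equally well can have MPPBE errors that differ by the whole factor (Example 1). One might therefore hope to avoid the factor by a more careful selection, perhaps with a somewhat larger basis. We determine how far this is possible.

The closest earlier work is that of Gaubert, McEneaney and Qu [12]. They cast the pruning of a max-plus representation as $k$-center and $k$-median problems, whose discrete versions are NP-hard. Their objective is the fit to one given function, whereas ours is the error of a fixed point. Bach [4] selects max-plus features for deterministic MDPs by matching pursuit, without a guarantee for the selection. Even-Dar and Mansour [11] give NP-hardness and a bicriteria algorithm for the different problem of minimizing an approximately equivalent MDP. Horizon factors are known to be tight for fixed aggregations [16], and to be information-theoretically necessary in off-policy evaluation with fixed features [3]. Those examples do not constrain a designer who selects the features. We know of no earlier result that locates a threshold for such a designer.

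Write $\gamma_t=1/(1-\alpha^t)$, $\gamma_0=+\infty$ and $H=\gamma_1$. Throughout, $\alpha$ is a fixed rational number, and the MDP and the finite dictionary are given explicitly. Our contributions are as follows.

1. We observe that the error factor $H$ can be attained with a basis at most $1+\ln n$ times the optimal size. For planar squared-distance features the size factor is $1+\xi$ (Theorem 3).
2. We prove that for every constant error factor below $H$, even the size factor $2^{\log^{1-\delta}n}$ is unattainable for these planar features, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for every constant factor below $\alpha H^2$ in the loss of the greedy policy (Theorem 7 and Corollary 1).
3. For general dictionaries and error factors in $(\gamma_t,\gamma_{t-1})$, we give reductions in both directions between basis selection and depth-$2t$ Minimum Monotone Satisfying Assignment. For stochastic MDPs, one direction is randomized (Theorem 11).

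Section 2 fixes notation, and Section 3 defines the selection problem and gives the upper bounds. Section 4 proves the planar lower bound. Section 5 contains the classification, and Section 6 concludes.

## 2 Discounted MDPs and (min,+) Projections

The MDP has $n$ states, $d$ actions, rewards $g(s)$ and transition probabilities $p_a(s,s')$. For $0<\alpha<1$,

$$
(TJ)(s)=\max_a\Big(g(s)+\alpha\sum_{s'}p_a(s,s')J(s')\Big).
$$

A deterministic stationary policy $u$ is *greedy* for $J$ if it attains this maximum at every state. We write $T_u$ for its Bellman operator and $J_u$ for its value function. Its *loss* is $\|J^*-J_u\|_\infty$.

A *dictionary* is a list $(\phi_j)_{j\in D}$ of $N$ vectors in $(\mathbb Q\cup\{+\infty\})^n$, none identically $+\infty$. A *basis* is a subset $B\subseteq D$. No independence is assumed. The basis is *proper* if $\min_{j\in B}\phi_j$ is finite everywhere, and then

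$$
\Pi_Bv=\min_{j\in B}\Big(\phi_j+\max_s\big(v(s)-\phi_j(s)\big)\Big).
$$

This map is monotone and commutes with the addition of constants. Hence $\Pi_BT$ is an $\alpha$-contraction in the max norm. Let $\tilde J_B$ be its fixed point, and put

$$
\mathrm{err}(B)=\|\tilde J_B-J^*\|_\infty .
$$

For an improper basis we put $\mathrm{err}(B)=+\infty$.

It is convenient to measure everything from $J^*$. Adding a constant to a feature does not change $\Pi_B$. So let $\psi_j=\phi_j-J^*-c_j$, with the constant $c_j$ chosen so that $\min_s\psi_j(s)=0$. Define

$$
\begin{aligned}
\Delta(s,a)&=J^*(s)-g(s)-\alpha\sum_{s'}p_a(s,s')J^*(s')\ \ge 0,\\
(Ee)(s)&=\max_a\Big(-\Delta(s,a)+\alpha\sum_{s'}p_a(s,s')e(s')\Big),\\
G_Be&=\min_{j\in B}\Big(\psi_j+\max_s\big((Ee)(s)-\psi_j(s)\big)\Big).
\end{aligned}
$$

Then $\Pi_BT(J^*+e)=J^*+G_Be$. Write $e^B=\tilde J_B-J^*$ and $e_t^B=G_B^t0$. Since $E0=0$, we have $e_1^B=\min_{j\in B}\psi_j$. The next lemma collects standard facts. Its first part, with $t=1$, gives (1).

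**Lemma 1.** *Let $B$ be proper.*

(a) *We have $0\le e_1^B\le e_2^B\le\dots\le e^B$, and $\|e_t^B\|_\infty\le\mathrm{err}(B)\le\gamma_t\|e_t^B\|_\infty$ for every $t\ge1$.*

(b) *If $e=\min_{j\in B}(\psi_j+w_j)$ for real numbers $w_j$, and $e\ge Ee$, then $e^B\le e$.*

(c) *Every policy that is greedy for $\tilde J_B$ has loss at most $\alpha H\,\mathrm{err}(B)$.*

**Proof:** (a) Since $G_B0\ge0$, the iterates increase to $e^B$. Contraction gives $\|e^B-e_t^B\|_\infty\le\alpha^t\|e^B\|_\infty$, and the triangle inequality gives the upper bound.

(b) We have $\psi_j+w_j\ge Ee$ for every $j\in B$, so $G_Be\le e$. The iterates started at $e$ therefore decrease to $e^B$.

(c) Let $u$ be greedy. Then

$$
T_uJ^*\ge T_u\tilde J_B-\alpha\,\mathrm{err}(B)=T\tilde J_B-\alpha\,\mathrm{err}(B)\ge J^*-\alpha\,\mathrm{err}(B).
$$

Iterating $T_u$ proves the claim. ∎

We will use the fixed point equation in the form

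$$
e^B=\min_{j\in B}(\psi_j+w_j),\qquad w_j=\max_s\big((Ee^B)(s)-\psi_j(s)\big)\ge0. \tag{2}
$$

By Lemma 1(b), a lower bound on $\mathrm{err}(B)$ applies to every combination of these features that satisfies $\Phi\otimes r\ge T(\Phi\otimes r)$. In particular, it applies to every iterate of the algorithm in [14].

## 3 Selecting a Basis

**Definition 2.** *An instance consists of an MDP and a dictionary, both with rational data, and a rational tolerance $\eta>0$ that is met by some basis. Let*

$$
k^*=\min\{|B|:\mathrm{err}(B)\le\eta\}.
$$

*A $(\gamma,\beta)$-selector is a polynomial-time algorithm that returns $B$ with $\mathrm{err}(B)\le\gamma\eta$ and $|B|\le\beta k^*$. A randomized selector must do so with probability at least $3/4$. An instance is planar if the states are given points $x_s\in\mathbb Q^2$ and $\phi_j(s)=|x_s-a_j|^2$ for given centres $a_j\in\mathbb Q^2$.*

After rescaling the coordinates, the features in the mountain car experiment of [14] have this planar form. A selector can compute $J^*$ by linear programming. Our lower bounds therefore hold even when the MDP has already been solved. The upper bounds serve to locate the thresholds, and are not meant as methods for large MDPs.

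**Theorem 3.** *There is an $(H,1+\ln n)$-selector. For planar instances and every fixed $\xi>0$ there is an $(H,1+\xi)$-selector. In both cases every greedy policy has loss at most $\alpha H^2\eta$.*

**Proof:** Say that $j$ covers $s$ if $\psi_j(s)\le\eta$. By Lemma 1(a), a basis with error at most $\eta$ covers all states. By the same lemma, a basis that covers all states has error at most $H\eta$. The greedy set cover algorithm gives the first selector.

In a planar instance, $j$ covers $s$ exactly when the point $(a_j,|a_j|^2-c_j)\in\mathbb R^3$ lies in the half-space

$$
\{(a,\zeta):\ \zeta-2\langle x_s,a\rangle\le\eta+J^*(s)-|x_s|^2\}.
$$

Mustafa and Ray [15] give a polynomial-time $(1+\xi)$-approximation for the smallest subset of a given point set that hits given half-spaces in $\mathbb R^3$. This gives the second selector. The bound on the loss is Lemma 1(c). ∎

The following example shows what these selectors overlook.

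**Example 1.** Take states $v_1,\dots,v_M,y,z$ with $M\ge2$, one action, and zero rewards. The state $y$ moves to $v_{i^*}$, and all other states move to $z$. One feature $\phi_0$ equals $0$ at $y$, equals $1$ at every $v_i$, and is infinite at $z$. Each of $z,v_1,\dots,v_M$ also has a private feature, equal to $0$ there and $+\infty$ elsewhere.

The basis consisting of $\phi_0$ and the private features of $z$ and $v_i$ has projection error $1$ for every $i$. For $i=i^*$, its MPPBE error is also $1$. For $i\ne i^*$, equation (2) gives $e^B(v_{i^*})=1+\alpha e^B(v_{i^*})$, so its MPPBE error is $H$.

We call a state such as $y$ a *probe*. It makes the weight of a feature depend on the error at a state of our choice. Both lower bounds below are built from probes.

## 4 A Lower Bound for Quadratic Features in the Plane

### 4.1 Rule systems

A *rule system* assigns to each element $v$ of a finite set $V$ a list of nonempty subsets of $V$, called the *terms* of $v$. A set $X\subseteq V$ *supports* $v$ if it contains a term of $v$. It is *closed* if it contains every element that it supports.

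Finding a small set whose closure is $V$ is a form of target set selection, which Chen [5] proved hard to approximate. To reach the exact constant $H$ we need a particular form of the gap. In the positive case a single round must generate $V$, and in the negative case no number of rounds may do so. We derive this from the following theorem of Dinur, Fischer, Kindler, Raz and Safra [7].

> For every $\delta\in(0,1)$ there are constants $q\ge1$ and $c_0\in(0,1]$, and a polynomial-time reduction with the following properties. A SAT formula of sufficiently large size $\ell$ is mapped to a list of constraints, each on between $1$ and $q$ variables, over an alphabet $\Sigma$ with $\log|\Sigma|=\Theta(\log^{1-\delta}\ell)$. If the formula is satisfiable, all constraints can be satisfied simultaneously. Otherwise no assignment satisfies more than a fraction $|\Sigma|^{-c_0}$ of them.

**Lemma 4.** *Fix $\delta\in(0,1)$. From a SAT formula of sufficiently large size $\ell$, one can sample in polynomial time a rule system and positive integers $k_0$ and $h=2^{\Omega(\log^{1-\delta}\ell)}$ with the following properties.*

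1. *If the formula is satisfiable, some set of size $k_0$ supports every element of $V$.*
2. *Otherwise, with probability at least $3/4$, every set of size at most $hk_0$ lies in a closed set different from $V$.*

**Proof:** Apply the quoted theorem. Let $M$ be the number of constraints, and let $\deg x$ be the number of constraints containing the variable $x$. Discard variables of degree zero. Put

$$
\sigma=|\Sigma|,\qquad k_0=\sum_x\deg x\le qM,\qquad h=\lceil\sigma^{c_0/(4q)}\rceil,\qquad m=\lceil16q/c_0\rceil,\qquad b=hk_0 .
$$

Let $V$ be a disjoint union of blocks $V_{x,\omega}$ of size $\deg x$, one for each variable $x$ and each $\omega\in\Sigma$. Thus $|V|=\sigma k_0$. A *witness* for a constraint is a set $\bigcup_xV_{x,\omega_x}$, where $x$ ranges over the variables of the constraint and $(\omega_x)$ satisfies it.

Each $v\in V$ draws $m$ constraints uniformly at random, and all draws are independent. The terms of $v$ are the unions of one witness for each drawn constraint. There are at most $\sigma^{qm}$ of them, so the system has polynomial size. If the formula is satisfiable, the blocks of a satisfying assignment give property 1.

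Suppose that the formula is unsatisfiable, and fix $X\subseteq V$ with $|X|=2b$. We first use the standard list-decoding argument, as in [8]. Let $L_x=\{\omega:V_{x,\omega}\subseteq X\}$. Summing over the constraints $C$,

$$
\sum_C\sum_{x\in C}|L_x|=\sum_x(\deg x)|L_x|\le2hqM.
$$

So all but a fraction $1/h$ of the constraints have $\sum_{x\in C}|L_x|\le2qh^2$. Assign to each variable an independent uniform element of its list, or any value if the list is empty. A constraint that obeys this bound and has a witness in $X$ is then satisfied with probability at least $(2qh^2)^{-q}$. Hence, for large $\ell$, the fraction of constraints with a witness in $X$ is at most

$$
1/h+(2qh^2)^q\sigma^{-c_0}\le2/h .
$$

It follows that $X$ supports each $v$ with probability at most $(2/h)^m\le\sigma^{-3}$, independently over $v$. Call $X$ *bad* if it supports at least $b$ of its own $2b$ elements. The probability that a bad set exists is at most

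$$
\binom{\sigma k_0}{2b}\,2^{2b}\sigma^{-3b}\le\Big(\frac{3\sigma}{2h}\Big)^{2b}4^b\sigma^{-3b}=\Big(\frac9{h^2\sigma}\Big)^b\le\frac14 .
$$

Assume that there is no bad set. Start from any set of size at most $b$, and add supported elements one at a time. If the size reached $2b$, the resulting set would be bad. So the process stops at a closed set of size less than $2b$, and $2b\le|V|$. ∎

### 4.2 An MDP in the plane

Fix a rational $\xi\in(0,1]$ with

$$
\alpha(1+\xi)\le1,\qquad 1+\xi<\lambda:=H-\xi. \tag{3}
$$

Consider a rule system on $V=\{1,\dots,|V|\}$, and number the terms of $v$ by $j=1,\dots,Q_v$. Put

$$
W=1+\sum_vQ_v,\qquad \epsilon=\frac{\xi}{5W^4},\qquad K=\frac{H+1}{\epsilon}.
$$

Each $v$ receives a *cluster* of states. We describe it in local coordinates $x=(x_1,x_2)$ with origin $(vR,0)$, where $R$ is chosen below. We prescribe $J^*$ first and derive the rewards afterwards.

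- **Gates.** For $i=1,\dots,W$, the gate $(v,i)$ lies at $x^{(i)}=\epsilon(-i,i^2)$ and has $J^*=0$. Action 1 moves to the sink $z$, and action 2 stays in place.
- **Probes.** The $j$th term of $v$ has one probe for each gate $(v',i)$ with $v'$ in that term. The probe moves to that gate under both actions. Number these probes $p=1,2,\dots$. The $p$th lies at $x=p(j,1)$ and has $J^*=|x|^2+1-pj^2$.
- **Sink and trap.** One further cluster consists of the sink $z=((|V|+1)R,0)$ and the trap $z'=z+(H,0)$. Their values are $J^*(z)=\lambda$ and $J^*(z')=\lambda-H^2$. At the sink, action 1 stays and action 2 moves to the trap. The trap is absorbing.

Set $g(s)=J^*(s)-\alpha J^*(s^+)$, where $s^+$ is the successor of $s$ under action 1. Action 1 always leads to a successor of maximal prescribed value. So the prescribed function solves the Bellman equation, and is indeed $J^*$. The operator $E$ is

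$$
(Ee)(s)=\begin{cases}
\alpha e(s^+)&\text{at a probe or the trap},\\
\alpha\max\{e(z),\,e(s)-\lambda\}&\text{at a gate},\\
\alpha\max\{e(z),\,e(z')-H^2\}&\text{at the sink}.
\end{cases} \tag{4}
$$

The dictionary has three kinds of features. Each is a squared distance plus a constant, and the constant has no effect on $\Pi_B$. The first two kinds are written in the local coordinates of cluster $v$, and the third in global coordinates.

$$
\begin{aligned}
\text{term feature }(v,j):&\quad |x|^2+1-2jx_1+j^2x_2,\\
\text{private feature }(v,i):&\quad |x|^2-|x^{(i)}|^2+K(2ix_1+x_2+\epsilon i^2),\\
\text{sink feature }\phi_0:&\quad |x-z'|^2+\lambda-H^2 .
\end{aligned}
$$

The sink feature equals $J^*$ at $z$ and at $z'$. Inside cluster $v$, substitution gives the following values of feature minus $J^*$. We use $j\le W$ and $|x^{(i)}|^2\le2\epsilon W^4\le1$.

| Feature | State | Value | Bound |
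|---|---|---|---|
| term $j$ | gate $i$ | $1+\lvert x^{(i)}\rvert^2+\epsilon(2ij+i^2j^2)$ | in $[1,1+\xi]$ |
| term $j$ | probe $p$ of term $j'$ | $p(j-j')^2$ | $0$ if $j=j'$, otherwise $\ge1$ |
| private $i$ | gate $i'$ | $K\epsilon(i-i')^2+\lvert x^{(i')}\rvert^2-\lvert x^{(i)}\rvert^2$ | $0$ if $i=i'$, otherwise $\ge H$ |
| private $i$ | probe $p$ of term $j$ | $Kp(2ij+1)+K\epsilon i^2+pj^2-1-\lvert x^{(i)}\rvert^2$ | $\ge H$ |

The local coordinates of the states and centres, the additive constants, and the values of $J^*$ are polynomially bounded and do not depend on $R$. We can therefore choose a polynomially bounded integer $R$ such that:

- every feature exceeds $J^*$ by at least $H$ at all states outside its own cluster;
- every centre other than $z'$ has a smaller first coordinate than $z$.

Each feature minus $J^*$ now has minimum zero, so these differences are the vectors $\psi$ of Section 2. Every state is a zero of one of them, so $\mathrm{err}(D)=0$ by Lemma 1(a). The instance has size polynomial in the size of the rule system.

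**Lemma 5.** *If $X$ supports every element of $V$, then some basis of size $W(1+|X|)$ has error at most $1+\xi$, and all its greedy policies are optimal.*

**Proof:** Let $B$ contain the sink feature, all term features, and the private features $(v,i)$ with $v\in X$. Give weight $1$ to the term features whose term is not contained in $X$, and weight $0$ to the other features. Let $e$ be the resulting (min,+) combination of the vectors $\psi$.

Then $e\ge0$, and $e$ vanishes at the sink, at the trap, and at all gates of elements of $X$. Every $v$ has a term inside $X$, so $e\le1+\xi$ at every gate. Also $e\le1$ at every probe.

By (3) and (4), $Ee=0$ except possibly at the probes of terms not contained in $X$. At such a probe, $e=1\ge\alpha(1+\xi)\ge Ee$. Lemma 1(b) now gives $e^B\le e\le1+\xi$.

Thus $\tilde J_B(z)=\lambda$, which exceeds the value of $\tilde J_B$ at the trap and at every gate. Every greedy policy therefore takes action 1 at the gates and at the sink, and is optimal. ∎

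**Lemma 6.** *Suppose that every subset of $V$ of size at most $b$ lies in a closed set different from $V$. Then every nonempty basis with $|B|\le Wb$ has $\mathrm{err}(B)\ge H$, and each of its greedy policies has loss at least $\alpha H\lambda$.*

**Proof:** By averaging, there is an index $i$ such that

$$
X=\{v:\ B\text{ contains the private feature }(v,i)\}
$$

has at most $b$ elements. Choose a closed set $Y\supseteq X$ with $Y\ne V$. Write $e=e^B$, and let the weights be those in (2). Put

$$
\mu=\min_{v\notin Y}e(v,i).
$$

Consider a minimizing gate $(v,i)$, and a feature of $B$ that attains the minimum in (2) at this gate. It is not the private feature $(v,i)$, because $v\notin X$. If it is not a term feature of $v$, its $\psi$-value at the gate is at least $H$, and so $\mu\ge H$.

Otherwise it belongs to a term of $v$. Since $Y$ is closed and $v\notin Y$, this term contains some $v'\notin Y$. The probe of this term that leads to $(v',i)$ forces the weight of the feature to be at least $\alpha e(v',i)\ge\alpha\mu$. Hence $\mu\ge1+\alpha\mu$, and again $\mu\ge H$. This proves the bound on the error.

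Now let $u$ be a greedy policy. Suppose first that $B$ omits the sink feature. Every selected centre is then strictly closer to $z$ than to $z'$, so $\tilde J_B(z')>\tilde J_B(z)$. Thus $u$ moves from the sink to the trap, and loses $\alpha H^2\ge\alpha H\lambda$ at the sink.

Suppose next that $B$ contains the sink feature, and let $w_0$ be its weight in (2). Then $e(z)\le w_0$ and $e(z')\le w_0$. Assume that $u$ takes action 1 at every gate. Greediness gives $e\le\lambda+w_0$ at every gate. By (4), $Ee\le\alpha(\lambda+w_0)$ everywhere, and $Ee\le\alpha w_0$ at $z$ and $z'$.

At all other states $\psi_0\ge H>\alpha\lambda$. So (2) gives $w_0\le\alpha w_0$, that is, $w_0=0$. Every gate then has $e\le\lambda<H$, which contradicts $\mu\ge H$.

Hence $u$ stays forever at some gate. The reward there is $-\alpha\lambda$ and the optimal value is $0$, so the loss at that gate is $\alpha H\lambda$. ∎

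We can now state the lower bound.

**Theorem 7.** *Fix $\delta\in(0,1)$ and $\xi$ as in (3). A randomized polynomial-time reduction maps each sufficiently large SAT formula to an integer $k$ and a planar instance with deterministic transitions, two actions and $\mathrm{err}(D)=0$, such that the following hold.*

1. *If the formula is satisfiable, some basis of size at most $k$ has error at most $1+\xi$, and its greedy policies are optimal.*
2. *Otherwise, with probability at least $3/4$, every nonempty basis of size at most $2^{\log^{1-\delta}n}k$ has error at least $H$, and each of its greedy policies has loss at least $\alpha H(H-\xi)$.*

**Proof:** Apply Lemma 4 with $\delta/2$ in place of $\delta$, build the MDP above, and put $k=2Wk_0$. Lemma 5 gives the first statement. Lemma 6, with $b=hk_0$, gives the conclusions of the second for all sizes up to $(h/2)k$. Since $n\le\ell^{O(1)}$ and $\log h=\Omega(\log^{1-\delta/2}\ell)$, we have $h/2\ge2^{\log^{1-\delta}n}$ for large $\ell$. ∎

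**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $1\le\gamma<H$ and $\delta\in(0,1)$. There is no randomized $(\gamma,2^{\log^{1-\delta}n})$-selector, even for deterministic planar instances with two actions. This remains true if the requirement $\mathrm{err}(B)\le\gamma\eta$ is replaced by the requirement that some policy greedy for $\tilde J_B$ has loss at most $\gamma\alpha H\eta$.*

**Proof:** Choose $\xi$ satisfying (3) and $\gamma(1+\xi)<H-\xi$, and put $\eta=1+\xi$. Run the selector on the instance of Theorem 7, and accept if it returns at most $2^{\log^{1-\delta}n}k$ features. Under either requirement, satisfiable formulas are accepted with probability at least $3/4$, and unsatisfiable ones with probability at most $7/16$. This would put SAT in BPP. ∎

Thus both constants in Theorem 3, namely $H$ for the value function and $\alpha H^2$ for the policy, are exact thresholds.

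## 5 Basis Selection and Monotone Formulas

We return to general dictionaries. An instance of *Minimum Monotone Satisfying Assignment* at depth $2t$, written $\mathrm{MMSA}_{2t}$, is a formula without negations. It has $2t$ alternating layers of AND and OR gates of unbounded fan-in, with AND at the output. The task is to find a smallest set of variables that satisfies it.

The problem is due to [2, 13], and approximation algorithms for fixed depth are given in [6]. Depth two is set cover. Constant gates can be eliminated, and short branches can be padded with gates of fan-in one. We do both without further mention.

### 5.1 From formulas to MDPs

**Lemma 8.** *Fix $t\ge1$ and $1\le\gamma<\gamma_{t-1}$. A $(\gamma,\beta)$-selector yields a $2\beta$-approximation for $\mathrm{MMSA}_{2t}$ through a deterministic polynomial-time reduction. The MDPs produced are deterministic and have one action, and the features take values in $\{0,1,+\infty\}$. For $t=1$ the factor $2$ is not needed.*

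**Proof:** Assume that every variable occurs in the formula and that no gate is empty. We use zero rewards and $\eta=1$. Every feature will have minimum zero, so $\psi_j=\phi_j$. Features equal $+\infty$ wherever no value is specified.

For $t=1$, take one absorbing state for each clause. Each variable has a feature that vanishes on the clauses containing it. A basis has error $0$ if it satisfies the formula, and is improper otherwise.

Now let $t\ge2$. Number the levels of OR gates $1,\dots,t$ from the output, and leave the output gate aside. Let $W$ be one more than the number of remaining AND gates. The states are:

- a sink;
- one state for each OR gate of level $2,\dots,t-1$;
- states $(o,1),\dots,(o,W)$ for each OR gate $o$ of level $t$;
- for each AND gate, one probe for each state of each of its children.

Each probe moves to its associated state, and all other states move to the sink. The features are:

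- a feature that vanishes at the sink;
- for each variable $\chi$ and each $i\le W$, a feature $(\chi,i)$ that vanishes at the states $(o,i)$ such that $\chi$ is an input of $o$;
- for each AND gate, with parent $o$, a feature that vanishes at the probes of this AND gate. If $o$ has level at least $2$, the feature also vanishes at the state of $o$. If $o$ has level $1$, the feature equals $1$ at all states of the level-$t$ gates below $o$.

Let $X$ be a satisfying set. Select the sink feature, all AND features, and all $(\chi,i)$ with $\chi\in X$. Give weight $\alpha$ to the features of AND gates that are false under $X$, and weight $0$ to the rest. The resulting vector $e$ vanishes at the sink and at the states of true OR gates. Every level-1 gate has a true child, so $e\le1$ everywhere.

Thus $Ee=0$ except possibly at the probes of false AND gates, where $e=\alpha\ge Ee$. By Lemma 1(b), this basis has error at most $1$. Writing $\mathrm{opt}\ge1$ for the optimum of the formula, we get

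$$
k^*\le W(1+\mathrm{opt})\le2W\,\mathrm{opt}.
$$

Conversely, let $\mathrm{err}(B)<\gamma_{t-1}$. Choose $i$ so that $X=\{\chi:(\chi,i)\in B\}$ has size at most $|B|/W$. We claim that $X$ satisfies the formula.

If it does not, some level-1 gate $o_1$ is false. Let $\mu$ be the minimum of $e^B(o,i)$ over the false level-$t$ gates $o$ below $o_1$. At least one such gate exists. Within the subtree of $o_1$, we show by induction on $l=t-1,\dots,1$ that every selected feature of a false AND gate with parent at level $l$ has weight at least $\alpha^{t-l}\mu$ in (2).

A false AND gate has a false child. If $l=t-1$, that child has a state with error at least $\mu$. If $l<t-1$, only features of false AND gates are finite at the state of that child, so by induction its error is at least $\alpha^{t-l-1}\mu$. In both cases the corresponding probe gives the required bound on the weight.

At a state attaining $\mu$, the only selected features with finite value belong to children of $o_1$. All these children are false. Therefore

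$$
\mu\ge1+\alpha^{t-1}\mu .
$$

This gives $\mu\ge\gamma_{t-1}$, a contradiction. So the output of the selector yields a satisfying set of size at most $\beta k^*/W\le2\beta\,\mathrm{opt}$. ∎

### 5.2 From MDPs to formulas

In the other direction we unroll $t$ applications of $G_B$. The minimum over features becomes an OR, and the maximum over states and actions becomes an AND. The expectation over the next state must be expressed without adding depth. For this we use random amplification in the manner of Ajtai and Ben-Or [1].

**Lemma 9.** *Fix a rational $\rho\in(0,1)$. Let $Z$ be a random monotone formula on $N$ variables, and put $\pi(B)=\Pr[Z(B)=0]$ for each set $B$ of variables. Given a rational $\pi_0$ and $K\ge2$, one can form an AND of ORs of $\mathrm{poly}(N,K)$ independent copies of $Z$, denoted $C$, such that for each $B$,*

$$
\begin{aligned}
\pi(B)\le\pi_0\ &\Rightarrow\ \Pr[C(B)=0]\le1/K,\\
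\pi(B)\ge\pi_0+\rho\ &\Rightarrow\ \Pr[C(B)=1]\le2^{-N}/K .
\end{aligned}
$$

**Proof:** Put $\pi_1=\pi_0+\rho$. If $\pi_0<0$, take $C$ to be false. If $\pi_1>1$, take $C$ to be true. Otherwise let

$$
\Lambda=N+K,\qquad r=\lceil\rho^{-1}\ln(2K\Lambda)\rceil,\qquad m=\lceil\Lambda\pi_1^{-r}\rceil .
$$

Let $C$ be the AND of $m$ ORs, each of $r$ independent copies of $Z$. Since $\pi_1\ge\rho$, the number $mr$ is polynomial in $N$ and $K$.

In the first case, $C(B)=0$ has probability at most $m\pi_0^r\le2\Lambda(1-\rho)^r\le1/K$. In the second, $C(B)=1$ has probability at most $(1-\pi_1^r)^m\le\exp(-\Lambda)\le2^{-N}/K$. ∎

**Lemma 10.** *Fix $t\ge1$ and $\gamma>\gamma_t$. Given an instance, one can sample in polynomial time an $\mathrm{MMSA}_{2t}$ formula $F$ on variables $(\chi_j)_{j\in D}$ such that, with probability at least $3/4$:*

1. *some set of size $k^*$ satisfies $F$; and*
2. *every set $B$ that satisfies $F$ has $\mathrm{err}(B)\le\gamma\eta$.*

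*If the MDP is deterministic or $t=1$, no randomness is needed and $\gamma=\gamma_t$ is allowed.*

**Proof:** Scale the rewards and features so that $\eta=1$. The condition $e_1^B(s)\le\theta$ is expressed exactly by

$$
F_1(s,\theta)=\bigvee_{j:\ \psi_j(s)\le\theta}\chi_j .
$$

Let $l\ge2$ and let $B$ be proper. By the definition of $G_B$, we have $e_l^B(s)\le\theta$ exactly when some $j\in B$ with $\psi_j(s)<\infty$ satisfies

$$
\sum_{s'}p_a(y,s')e_{l-1}^B(s')\le\tau:=\frac{\theta-\psi_j(s)+\psi_j(y)+\Delta(y,a)}{\alpha} \tag{5}
$$

for all actions $a$ and all states $y$ with $\psi_j(y)<\infty$. With these ranges for the indices, put

$$
F_l(s,\theta)=\bigvee_j\Big(\chi_j\wedge\bigwedge_{y,a}C_{j,y,a}\Big),\qquad F=\bigwedge_sF_1(s,1)\wedge\bigwedge_sF_t(s,1),
$$

where $C_{j,y,a}$ is a formula that tests (5).

If the MDP is deterministic, take $C_{j,y,a}=F_{l-1}(s',\tau)$, where $s'$ is the successor of $(y,a)$. Then $F_l$ has depth $2l-1$, and $F$ has polynomial size because $t$ is fixed. The formula $F$ holds exactly when $B$ is proper and $\|e_t^B\|_\infty\le1$. The same is true for any MDP when $t=1$. Lemma 1(a) completes these cases.

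For a general MDP, choose an integer $R\ge2$ such that $\nu=H/R$ satisfies $(1+4t\nu)\gamma_t\le\gamma$. Put $\kappa=\min\{1/R,1/(8n)\}$. Let $\mathcal B$ be the family of bases that satisfy $\bigwedge_sF_1(s,1)$. By Lemma 1(a), $0\le e_l^B\le H$ for all $B\in\mathcal B$ and all $l$. We construct random formulas such that, for each $B\in\mathcal B$,

$$
\begin{aligned}
e_l^B(s)\le\theta\ &\Rightarrow\ \Pr[F_l(s,\theta)\text{ rejects }B]\le\kappa,\\
e_l^B(s)>\theta+4l\nu\ &\Rightarrow\ \Pr[F_l(s,\theta)\text{ accepts }B]\le\kappa2^{-N}.
\end{aligned} \tag{6}
$$

The case $l=1$ is immediate. For $l\ge2$, fix $(j,y,a)$. Draw $s'$ from $p_a(y,\cdot)$, and independently draw $U$ uniformly from $\{0,\nu,\dots,H-\nu\}$. Let $Z$ be a fresh sample of $F_{l-1}(s',U)$.

For $0\le v\le H$ we have $v\le H\Pr[U<v]\le v+\nu$, and the lower bound also holds for $v<0$. Write $\bar e$ for the left side of (5). Since $H\kappa\le\nu$, the induction hypothesis gives

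$$
\bar e-4(l-1)\nu-\nu\ \le\ H\Pr[Z(B)=0]\ \le\ \bar e+2\nu .
$$

Obtain $C_{j,y,a}$ from Lemma 9 with $\pi_0=(\tau+2\nu)/H$, $\rho=1/R$ and $K=ndN/\kappa$. If $\bar e\le\tau$, it rejects $B$ with probability at most $1/K$. If $\bar e\ge\tau+4l\nu$, it accepts $B$ with probability at most $2^{-N}/K$.

The first line of (6) follows by a union bound over the at most $nd$ tests of one witnessing $j$. Under the hypothesis of the second line, every eligible $j\in B$ has a pair $(y,a)$ with $\bar e>\tau+4l\nu/\alpha$. A union bound over $j$ proves that line.

The AND gate of $C_{j,y,a}$ merges with the AND gate above it. Its OR gates merge with the output gates of the copies of $F_{l-1}$. So $F_l$ still has depth $2l-1$. Each of the $t$ levels multiplies the size by a polynomial factor.

Finally, a fixed optimal basis lies in $\mathcal B$, and $F$ rejects it with probability at most $n\kappa$. Every set accepted by $F$ lies in $\mathcal B$. By a union bound over at most $2^N$ sets, the probability that $F$ accepts some $B$ with $\|e_t^B\|_\infty>1+4t\nu$ is at most $\kappa$. We have $(n+1)\kappa\le1/4$, and Lemma 1(a) completes the proof. ∎

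Lemmas 8 and 10 together give the classification.

**Theorem 11.** *Fix $t\ge1$ and $\gamma_t<\gamma<\gamma_{t-1}$. A $(\gamma,\beta)$-selector for general dictionaries yields a polynomial-time $2\beta$-approximation for $\mathrm{MMSA}_{2t}$. Conversely, a polynomial-time $\beta$-approximation for $\mathrm{MMSA}_{2t}$ yields a randomized $(\gamma,\beta)$-selector. In each direction, $\beta$ is evaluated on the polynomially larger instance produced by the reduction. For deterministic MDPs, or for $t=1$, both reductions are deterministic and the endpoint $\gamma=\gamma_t$ is included.*

**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$ and fix $\delta\in(0,1)$. For general dictionaries there is no deterministic $(\gamma,(1-\delta)\ln n)$-selector for any constant $\gamma\ge1$. For $1\le\gamma<H$ there is no deterministic $(\gamma,2^{\log^{1-\delta}n})$-selector. Both statements hold for deterministic MDPs with one action.*

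**Proof:** Set cover on $n$ elements is NP-hard to approximate within $(1-\delta)\ln n$, by [9], which strengthens [10]. Lemma 8 with $t=1$ gives the first statement.

For every fixed $\delta'\in(0,1)$, depth-three MMSA on formulas of size $m$ is NP-hard to approximate within $2^{\log^{1-\delta'}m}$ [8]. Pad such formulas to depth four, take $\delta'=\delta/2$, and apply Lemma 8 with $t=2$. ∎

## 6 Conclusion

The constant in the error bound of [14] is also the exact threshold for efficient selection of a small basis from a finite dictionary. With squared-distance features in the plane, the factor $1/(1-\alpha)$ can be attained with almost no increase in the size of the basis. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no smaller constant can be attained even with an increase of $2^{\log^{1-\delta}n}$. For general dictionaries, each value $1/(1-\alpha^t)$ that the error factor passes on the way down adds two layers to the equivalent formula problem. Between these values, stochastic transitions add no further difficulty, up to randomized reductions.

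Several questions remain. Theorem 11 identifies the problem on each interval, but it does not show that the intervals with $t\ge2$ differ from one another in approximability. For stochastic MDPs we have not classified the endpoints $\gamma_t$ with $t\ge2$. Our planar instances use a prescribed list of centres and transitions with no smoothness. It would be useful to know whether freely chosen centres, or Lipschitz dynamics on a regular grid, allow an efficient selector to go below the threshold.
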